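\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\begin{document}
\title{The minimax regret of choosing $k$ in $k$-nearest neighbor regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Azadkia proved that, under sub-Gaussian noise, the number of neighbors selected by leave-one-out cross-validation (LOOCV) has mean squared error within $O(\sqrt{\log n/n})$ of the best possible. We find the exact worst-case order of this regret when the noise has only $p>2$ moments. It is $n^{2/p-1}$ for $p<4$. For $p\ge4$ it is $n^{-1/2}$ on the line and $\sqrt{\log\log n/n}$ in every higher dimension. In each case, no rule for choosing $k$ achieves a smaller order. For bounded regression functions we also prove an oracle inequality with a smaller remainder, whose power of $n$ is sharp in dimensions two and higher.
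\end{abstract}
\maketitle

\section{Introduction}
Given observations $(\bx_i,y_i)\in\rr^d\times\rr$, $1\le i\le n$, the $k$-nearest neighbor ($k$-NN) method estimates the regression function at a point by averaging the responses at the $k$ closest design points. Stone \cite{stone} proved that it is universally consistent when $k\to\infty$ and $k/n\to0$. Rates of convergence can be found in \cite{gkkw}. The best $k$ depends on the regression function and on the noise level, so it has to be selected from the data.

The usual selector is leave-one-out cross-validation (LOOCV), which is cheap to compute for this estimator \cite{kanagawa}. Li established its consistency \cite{li84} and, under moment conditions and a lower bound on the best risk, its asymptotic optimality \cite{li87}. Andrews \cite{andrews} treated heteroscedastic errors. The work closest to ours is that of Azadkia \cite{azadkia}. For an arbitrary fixed design and sub-Gaussian errors, she showed that the mean squared error at the selected $k$ exceeds its minimum by $O(\sqrt{\log n/n})$. We call this excess the regret.

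Other selectors have been analyzed under Gaussian noise. The bound of Averyanov and Celisse \cite{ac} for a discrepancy principle also contains a term $\sqrt{\log n/n}$. Arlot and Bach \cite{ab} proved oracle inequalities for penalized selection among linear smoothers, including $k$-NN, with leading constant $1+\delta$ and remainder of order $\log n/(\delta n)$. After optimizing $\delta$, these again give $\sqrt{\log n/n}$ in the worst case. No logarithm is needed for ordered linear smoothers \cite{kneip,by}, but $k$-NN matrices need not be symmetric or commute, so that theory does not cover them.

In this paper we determine the order of the worst-case regret of LOOCV, in every dimension and under every moment assumption of order $p>2$, and we show that no other selector improves on it. In particular, the logarithm in \cite{azadkia} can be replaced by an iterated logarithm, and four moments suffice for this. The iterated logarithm can be removed on the line, but no rule avoids it in the plane. We also show that three moments suffice for an oracle inequality with remainder $n^{-1}$ up to logarithms, and that fewer do not.

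\section{Main results}
Let $n\ge16$, let $\bx_1,\dots,\bx_n\in\rr^d$ be distinct deterministic points, and let
\[
y_i=\mu_i+\epsilon_i,\qquad \mu_i=m(\bx_i),
\]
where the errors $\epsilon_i$ are independent with mean zero. For each $i$, order the other points by their distance from $\bx_i$, and let $N_k(i)$ consist of the first $k$ indices. Ties may be broken in any way that is independent of the errors, and we condition on the result. As in \cite{azadkia}, for $1\le k\le n-1$ put $\hat m_k(\bx_i)=k^{-1}\sum_{j\in N_k(i)}y_j$ and
\[
\MSE(k)=\frac1n\sum_{i=1}^n\ee(\mu_i-\hat m_k(\bx_i))^2,\qquad
f(k)=\frac1n\sum_{i=1}^n(y_i-\hat m_k(\bx_i))^2 .
\]
Let $k^*$ minimize $\MSE$ and let $\tilde k$, the LOOCV choice, minimize $f$. The regret of $k$ is
\[
\Delta(k)=\MSE(k)-\MSE(k^*).
\]
Write $\mu=(\mu_1,\dots,\mu_n)$. Our first result is an upper bound.

\begin{theorem}\label{upper}
\textup{(a)} Let $2<p\le4$. Suppose that $\ee|\epsilon_i|^p\le\kappa^p$ for all $i$ and that $\|\mu\|^2\le nM^2$. Then, with $C$ depending only on $d$ and $p$,
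\[
\ee\,\Delta(\tilde k)\le C\biggl(\kappa^2n^{2/p-1}+\kappa M\sqrt{\frac{\log\log n}{n}}\biggr).
\]
If $d=1$ and $p=4$, the factor $\log\log n$ can be omitted.

\textup{(b)} Suppose that $\ee\exp(\epsilon_i^2/K)\le2$ for all $i$. Then, with $C,c>0$ depending only on $d$ and $K$, for all $t>0$,
\[
\pp(\Delta(\tilde k)\ge t)\le C\exp(-cn\min\{t^2,t\})+C\log n\,\exp(-cn^2t^2/\|\mu\|^2).
\]
\end{theorem}

Part (b) is \cite[Theorem 2.1]{azadkia} with its two prefactors $4n$ reduced to $C$ and $C\log n$.

The next theorem shows that part (a) cannot be improved, by LOOCV or by any other method. Let $\mathcal P$ be the class of all problems as above with $\max_i|\mu_i|\le1$ and i.i.d.\ errors satisfying $\ee|\epsilon_i|^p\le1$. A rule $\hat k$ is any function of the design and the responses, possibly randomized, with values in $\{1,\dots,n-1\}$.

\begin{theorem}\label{minimax}
Fix $d\ge1$ and $p>2$. As $n\to\infty$,
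\[
\inf_{\hat k}\sup_{\mathcal P}\ee\,\Delta(\hat k)\asymp\sup_{\mathcal P}\ee\,\Delta(\tilde k)\asymp
\begin{cases}
n^{2/p-1},& 2<p<4,\\
n^{-1/2},& p\ge4,\ d=1,\\
\sqrt{\log\log n/n},& p\ge4,\ d\ge2.
\end{cases}
\]
For $p\ge4$, the lower bounds hold already for Gaussian errors of known variance.
\end{theorem}

The first lower bound also holds for $p=2$, so a bound on the variance alone gives no uniform convergence. The planar design behind the third lower bound is very inhomogeneous, and we make no such claim for regular designs.

When $\MSE(k^*)$ is small, the regret is smaller than its worst-case value. For $2<p\le3$ define
\[
\rho_n=(\log n)^{5/2}\,n^{-3(p-1)/(2p)} .
\]

\begin{theorem}\label{local}
\textup{(a)} Let $2<p\le3$ and $\max_i|\mu_i|\le M$. Suppose that the errors are i.i.d.\ with $\ee|\epsilon_i|^p\le\kappa^p$ and variance at least $\sigma_0^2>0$. There is a constant $C=C(d,p,M,\kappa,\sigma_0)$ such that for all $\delta\in(0,1]$ and $s\ge\MSE(k^*)$,
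\[
\pp(\Delta(\tilde k)>\delta s)\le\frac C\delta\biggl(\sqrt{\frac{\rho_n}{s}}+\Bigl(\frac{\log n}{n}\Bigr)^{1-2/p}\biggr).
\]

\textup{(b)} Let $2<p<3$ and $d\ge2$. There are $C,c>0$ such that, for all large $n$, some problem satisfying these assumptions with $M=\sigma_0=1$ and $\kappa=2$ has
\[
\MSE(k^*)\le C/n\qquad\text{and}\qquad\pp\bigl(\Delta(\tilde k)\ge cn^{-3(p-1)/(2p)}\bigr)\ge c .
\]
\end{theorem}

By part (a), $\MSE(\tilde k)\le(1+\delta)\MSE(k^*)+O_{\pp}(\rho_n)$ for each fixed $\delta$. Also, $\MSE(\tilde k)/\MSE(k^*)\to1$ in probability whenever $\MSE(k^*)\gg\rho_n$. The bound of \cite{azadkia} yields this conclusion when $\MSE(k^*)\gg\sqrt{\log n/n}$, whereas $\rho_n=o(n^{-3/4})$ for every $p\in(2,3]$. Part (b) shows that the power of $n$ in $\rho_n$ is sharp. We have not optimized the power of the logarithm.

Apart from the statement about $d=1$, Theorems \ref{upper} and \ref{local}(a) also allow repeated design points, if ties are broken according to $|z_i-z_j|$ for independent uniform labels $z_i$. Indeed, for small $\eta$ this is the neighbor ordering of the distinct points $(\bx_i,\eta z_i)\in\rr^{d+1}$.

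\section{Proofs}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_p$ for the $\ell^p$ norm of a vector, and $\|\cdot\|_{L^p}$ for the norm of a random variable. The positive constants $C$ and $c$ may change at each occurrence and depend only on the parameters allowed in the statement being proved. Put $L=\log n$.

Following \cite{azadkia}, we write $f$ as a quadratic form. Let $W_k$ be the matrix with entries $k^{-1}1_{\{j\in N_k(i)\}}$, and put
\begin{gather*}
H_k=(I-W_k)^T(I-W_k)-I=W_k^TW_k-W_k-W_k^T,\\
Q_k(\epsilon)=\epsilon^TH_k\epsilon-\ee\,\epsilon^TH_k\epsilon .
\end{gather*}
Since $W_k$ has zero diagonal, $n\MSE(k)=\|(I-W_k)\mu\|^2+\ee\,\epsilon^TH_k\epsilon$. If the errors have common variance $\sigma^2$, the last term equals $n\sigma^2/k$. Expanding $nf(k)=\|(I-W_k)(\mu+\epsilon)\|^2$ gives
\begin{equation}\label{expand}
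nf(k)-\|\epsilon\|^2-n\MSE(k)=2\ip{\epsilon}{(I+H_k)\mu}+Q_k(\epsilon).
\end{equation}
As $f(\tilde k)\le f(k^*)$, and terms that do not depend on $k$ cancel,
\begin{equation}\label{basic}
n\Delta(\tilde k)\le4\max_k|\ip{\epsilon}{H_k\mu}|+2\max_k|Q_k(\epsilon)|.
\end{equation}
By scaling, Theorem \ref{upper}(a) therefore follows from the next two lemmas. In both, $2<p\le4$ and the $\epsilon_i$ are independent and centered with $\|\epsilon_i\|_{L^p}\le1$.

\begin{lemma}\label{linear}
For every $\mu\in\rr^n$, $\ee\max_k|\ip{\epsilon}{H_k\mu}|\le C\|\mu\|\sqrt{\log\log n}$. If $d=1$ and $p=4$, the bound $C\|\mu\|$ holds.
\end{lemma}

\begin{lemma}\label{quadratic}
$\ee\max_k|Q_k(\epsilon)|\le Cn^{2/p}$.
\end{lemma}

We need some matrix estimates and two standard maximal inequalities. Their proofs are at the end of the section.

\begin{lemma}\label{matrices}
For all $k$ and $l$, with $C$ depending only on $d$:
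\begin{enumerate}
\item[(a)] $\|W_k\|+\|H_k\|\le C$ and $\|H_k-H_l\|^2\le C|\log(k/l)|$.
\item[(b)] Every row of $W_k$, $W_k^T$ and $H_k$ has $\ell^1$ norm at most $C$ and Euclidean norm at most $Ck^{-1/2}$. Also $0\le(H_k)_{jj}\le C/k$.
\item[(c)] $\|H_k\|_F^2\le Cn/k$ and $\|H_k-H_l\|_F^2\le Cn|1/k-1/l|$.
\item[(d)] Every row of $W_k-W_l$ has $\ell^1$ norm at most $2|\log(k/l)|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{maximal}
\textup{(a)} Let $p>2$. Let $(X_t)$ be indexed by a finite subset of an interval of length $\ell$, with $\|X_t-X_u\|_{L^p}^2\le|t-u|$. Then $\ee\max_{t,u}|X_t-X_u|^p\le C\ell^{p/2}$. If also $\|X_t\|_{L^p}\le s$ for all $t$, then $\ee\max_t|X_t|^p\le C(s^p+\ell s^{p-2})$.

\textup{(b)} Let $r>1$, and let $X_1,\dots,X_n$ be independent and centered with $\|X_i\|_{L^r}\le1$. Let $V\subset\rr^n$ have at most $N$ elements, where $N\ge2$, and define its envelope $F$ by $F_i=\max_{v\in V}|v_i|$. Then
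\[
\ee\max_{v\in V}|\ip{X}{v}|\le C(\log N)^{1-1/r}\|F\|_r+C1_{\{r>2\}}\sqrt{\log N}\max_{v\in V}\|v\|.
\]
\end{lemma}

We also use Burkholder's inequality in the form $\|\sum_jd_j\|_{L^p}^2\le C\sum_j\|d_j\|_{L^p}^2$, valid for martingale differences and $p\ge2$. Applying it once and twice, respectively, gives
\begin{equation}\label{moments}
\|\ip{\epsilon}{v}\|_{L^p}\le C\|v\|,\qquad
\Bigl\|\sum_{i\ne j}G_{ij}\epsilon_i\epsilon_j\Bigr\|_{L^p}\le C\|G\|_F
\end{equation}
for every vector $v$ and matrix $G$.

\begin{proof}[Proof of Lemma \ref{linear}]
Assume $\|\mu\|=1$ and put $X_k=\ip{\epsilon}{H_k\mu}$. By \eqref{moments} and Lemma \ref{matrices}(a),
\[
\|X_k\|_{L^p}\le C,\qquad\|X_k-X_l\|_{L^p}^2\le C|\log k-\log l| .
\]
Let $\eta=L^{-2/(p-2)}$, $N=\lceil L/\eta\rceil$ and $k_0=N^{2p/(p-2)}$. Both $\log N$ and $\log k_0$ are at most $C\log L$. Lemma \ref{maximal}(a) gives $\ee\max_{k\le k_0}|X_k|\le C(\log L)^{1/p}$.

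Divide the values $k>k_0$ into at most $N$ classes, on each of which $\log k$ varies by at most $\eta$, and pick a representative from each class. By Lemma \ref{maximal}(a), the largest oscillation of $X_k$ within a class has $p$th moment at most $CN\eta^{p/2}\le C$. For $k>k_0$, Lemma \ref{matrices} gives
\[
\|H_k\mu\|_p^p\le\|H_k\mu\|_\infty^{p-2}\|H_k\mu\|^2\le Ck_0^{-(p-2)/2}=CN^{-p}.
\]
The envelope $F$ of the representative vectors $H_k\mu$ thus satisfies $\|F\|_p\le CN^{1/p-1}$. By Lemma \ref{maximal}(b), the expected maximum of $|X_k|$ over the representatives is at most $C\sqrt{\log N}$. This proves the first claim.

Now let $d=1$ and $p=4$. We compare the averages with a dyadic martingale, a device from the theory of square functions \cite{jkrw}. Label the points in increasing order. Then $N_k(i)\cup\{i\}$ is an interval of indices contained in $[i-k,i+k]$. The set $\{i:j\in N_k(i)\}\cup\{j\}$ is also an interval, and it is contained in $[j-k,j+k]$. To see this, suppose that $j\in N_k(i)$ and that $i'$ lies strictly between $i$ and $j$. Every design point within distance $|\bx_j-\bx_{i'}|$ of $\bx_{i'}$ has its index in $N_k(i)\cup\{i\}$. There are at most $k+1$ such points, including $\bx_{i'}$, so $j\in N_k(i')$.

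Let $J=\lceil\log_2n\rceil$. Take $\{1,\dots,n\}$ as the only cell of level $J$, and obtain each lower level by halving the cells as evenly as possible. Cells of level $j\ge1$ are intervals with between $2^{j-1}$ and $2^j$ elements, and cells of level $0$ are singletons. Let $P_j$ average over the cells of level $j$. We claim that if $2^h\le k<2^{h+1}$ and $v$ is in the range of $P_{j-1}-P_j$, then
\begin{equation}\label{orth}
\|(H_k+P_h)v\|\le C2^{-|j-h|/2}\|v\|.
\end{equation}

If $j\le h$, then $P_hv=0$ and $v$ sums to zero on each cell of level $j$. By the interval property, each of $k(W_kv)_i$ and $k(W_k^Tv)_i$ reduces to a signed sum of at most $3\cdot2^j$ coordinates of $v$, with indices in $[i-k,i+k]$. Cauchy--Schwarz and summation over $i$ give $\|W_kv\|^2+\|W_k^Tv\|^2\le C2^jk^{-1}\|v\|^2$, which implies \eqref{orth}.

If $j>h$, then $P_hv=v$, so $(H_k+P_h)v=(I-W_k)^T(I-W_k)v$. The vector $v$ is constant on the cells of level $j-1$. Hence the nonzero entries of $(I-W_k)v$ involve only coordinates within $2k$ of an endpoint of such a cell. These coordinates carry at most a fraction $Ck2^{-j}$ of $\|v\|^2$, and \eqref{orth} follows again.

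Let $s_h=\max_{2^h\le k<2^{h+1}}\|(H_k+P_h)\mu\|$. The matrix $H_k+P_h$ annihilates constant vectors, so $s_h\le C\sum_j2^{-|j-h|/2}\|(P_{j-1}-P_j)\mu\|$. Young's convolution inequality and orthogonality give $\sum_hs_h^2\le C$. Applying Lemma \ref{maximal}(a) on each dyadic block,
\[
\ee\max_h\max_{2^h\le k<2^{h+1}}|\ip{\epsilon}{(H_k+P_h)\mu}|^4\le C\sum_h(s_h^4+s_h^2)\le C.
\]
Finally, $\|P_h\mu-P_{h'}\mu\|^2=|t_h-t_{h'}|$, where $t_h=\|P_h\mu\|^2\in[0,1]$. So Lemma \ref{maximal}(a) also gives $\ee\max_h|\ip{\epsilon}{P_h\mu}|^4\le C$. The two bounds prove the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{quadratic}]
Write $Q_k=O_k+D_k$, where
\begin{equation}\label{split}
O_k=\sum_{i\ne j}(H_k)_{ij}\epsilon_i\epsilon_j,\qquad D_k=\sum_j(H_k)_{jj}(\epsilon_j^2-\ee\epsilon_j^2).
\end{equation}
By \eqref{moments} and Lemma \ref{matrices}(c), $\ee|O_k|^p\le C(n/k)^{p/2}$. The von Bahr--Esseen inequality \cite{vbe} states that $\ee|\sum Z_j|^r\le2\sum\ee|Z_j|^r$ for independent centered variables and $1\le r\le2$. With Lemma \ref{matrices}(b), it gives $\ee|D_k|^{p/2}\le Cnk^{-p/2}$. Both bounds are summable in $k$. Therefore $\ee\max_k|O_k|\le C\sqrt n\le Cn^{2/p}$ and $\ee\max_k|D_k|\le Cn^{2/p}$.
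\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}\textup{(b)}]
By enlarging $C$, we may assume $t\ge n^{-1/2}$. The Hanson--Wright inequality \cite{rv} states that
\[
\pp(|Q_k|\ge x)\le2\exp\bigl(-c\min\{x^2/\|H_k\|_F^2,\ x/\|H_k\|\}\bigr).
\]
By Lemma \ref{matrices}, and since $nt^2\ge1$ and $nt\ge\sqrt n$,
\[
\pp(\max_k|Q_k|\ge nt/4)\le2\sum_{k\ge1}e^{-cnkt^2}+2ne^{-cnt}\le Ce^{-cnt^2}+Ce^{-cnt/2}.
\]
The process $\ip{\epsilon}{H_k\mu}$ has sub-Gaussian norm at most $C\|\mu\|$, and its increments have sub-Gaussian norm at most $C\|\mu\|\,|\log(k/l)|^{1/2}$. By Dudley's bound \cite[Corollary 2.2.5]{vw}, its maximum modulus over a block $2^h\le k<2^{h+1}$ has sub-Gaussian norm at most
\[
C\|\mu\|\Bigl(1+\int_0^1\sqrt{\log(2+\eta^{-2})}\,d\eta\Bigr)\le C\|\mu\|.
\]
A union bound over the at most $C\log n$ blocks, together with \eqref{basic}, finishes the proof.
\end{proof}

The lower bound in the plane rests on a design in which about $\log n$ values of $k$ are almost tied for optimality, while their risks react differently to a perturbation of the regression function.

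\begin{lemma}\label{plane}
There are absolute constants $C_0\ge1$ and $c>0$ with the following property. For all large $n$ there are $n$ distinct points in $\rr^2$, a vector $\nu\in[-6,6]^n$, a number $B_*$, and a set $\mathcal K$ of at least $c\log n$ integers in $[\sqrt n,n-1]$ such that, with $B(k)=\|(I-W_k)\nu\|^2$:
\begin{enumerate}
\item[(i)] $B(k)\ge B_*-C_0n/k$ for all $k$, and $B(k)\le B_*+C_0\sqrt n$ for $k\in\mathcal K$;
\item[(ii)] $\|H_k\nu-H_l\nu\|\ge c\sqrt n$ for distinct $k,l\in\mathcal K$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{minimax}]
The upper bounds follow from Theorem \ref{upper}(a) with exponent $\min\{p,4\}$. For the lower bounds it is enough to bound $\|\mu\|_\infty$ and $\|\epsilon_i\|_{L^p}$ by constants, since multiplying all responses by a constant multiplies the regret by its square. A design can also be embedded in any higher dimension.

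\emph{A design on the line.} For $1\le j\le\lfloor n/2\rfloor$, place two points at $3^j$ and $3^j+1$, with sign $(-1)^j$. If $n$ is odd, add a point far to the right, with the sign of the last pair. The neighbors of a point in pair $j$ are, in order, its partner, the pairs $j-1,\dots,1$, the pairs $j+1,j+2,\dots$, and the extra point. So for $k\ge2$ at least a quarter of its $k$ neighbors have the opposite sign. If $\mu$ is $a$ times the sign vector and the error variance is $\sigma^2$, then
\[
\MSE(k)=a^2\beta(k)+\sigma^2/k,\qquad\beta(1)=0,\qquad\tfrac18\le\beta(k)\le4\quad(k\ge2),
\]
where $\beta$ does not depend on $a$ or $\sigma$.

\emph{The bound $n^{2/p-1}$.} Let each error equal $\pm n^{1/p}$ with probability $1/(2n)$ each, and $0$ otherwise. Then $\sigma^2=n^{2/p-1}$. With $a=\sigma/4$ we have $\Delta(1)\ge\MSE(1)-\MSE(2)\ge\sigma^2/4$. In the problem with the same $\mu$ and no noise, $\Delta(k)\ge\sigma^2/128$ for all $k\ge2$. The event $y=\mu$ has probability at least $1/4$ in both problems. So every rule has expected regret at least $c\sigma^2$ in one of them.

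\emph{The bound $n^{-1/2}$.} Let the errors be standard normal. The continuous function $u\mapsto\min_{k\ge2}(u\beta(k)+1/k)-1$ increases at rate at least $1/8$ and vanishes at some $u_0\in[1/8,8]$. If $a^2=u_0+n^{-1/2}$, every $k\ge2$ has regret at least $n^{-1/2}/8$. If $a^2=u_0-n^{-1/2}$, the same is true of $k=1$. Taking $a>0$ in both cases, the two laws of $y$ have bounded Kullback--Leibler divergence. Hence the two error probabilities of any test between them have a sum bounded away from zero, which proves the bound.

\emph{The bound $\sqrt{\log\log n/n}$.} Take the design of Lemma \ref{plane} and $N(0,\sigma^2)$ errors with $\sigma^2=C_0$. Draw $\mu=\nu+\tau\xi$, where $\xi$ is a vector of independent uniform signs and $\tau\in(0,1)$ is a constant chosen below. Given $\xi$, up to a term that does not depend on $k$,
\[
n\MSE(k)=B(k)+n(\sigma^2+\tau^2)/k+2\tau\ip{\xi}{H_k\nu}+\tau^2Q_k(\xi).
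\]
By (i), the sum of the first two terms is at least $B_*$ for all $k$, and at most $B_*+C\sqrt n$ on $\mathcal K$. Now take expectations over both $\xi$ and the errors. Lemma \ref{quadratic} with $p=4$ shows that every rule satisfies
\begin{equation}\label{bayes}
n\,\ee\Delta(\hat k)\ge2\tau\,\ee\max_{k\in\mathcal K}\ip{-\xi}{H_k\nu}+2\tau\,\ee\ip{\xi}{H_{\hat k}\nu}-C\sqrt n .
\end{equation}

Talagrand's minoration for Bernoulli processes \cite[Chapter 5]{talagrand} states that if $N$ vectors $v$ have pairwise Euclidean distances at least $a$ and entries bounded by $b$, then $\ee\max_v\ip{\xi}{v}\ge c\min\{a\sqrt{\log N},a^2/b\}$. By (ii) and Lemma \ref{matrices}(b), the first expectation on the right of \eqref{bayes} is thus at least $c_1\sqrt{n\log\log n}$.

For the second expectation, let $\zeta_i=\ee[\xi_i\mid y]=\tanh(\tau(y_i-\nu_i)/\sigma^2)$. These variables are independent and symmetric, with $\|\zeta_i\|_{L^4}\le C\tau$. By Lemma \ref{linear},
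\[
|\ee\ip{\xi}{H_{\hat k}\nu}|=|\ee\ip{\zeta}{H_{\hat k}\nu}|\le C_1\tau\sqrt{n\log\log n}.
\]
The constants $c_1$ and $C_1$ do not depend on $\tau$. Fix $\tau\le c_1/(2C_1)$. Then \eqref{bayes} gives $\ee\Delta(\hat k)\ge c\sqrt{\log\log n/n}$ for large $n$. This holds on average over $\xi$, and hence for some $\xi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{plane}]
\emph{Step 1: a scale-invariant profile.} Let $T=2^J$, where the integer $J$ is chosen in Step 2. For distinct $x,z\ge0$, let the level $\lambda(x,z)$ be the least $j\in\mathbb Z$ with $\lfloor x/2^j\rfloor=\lfloor z/2^j\rfloor$. For $0<t\le T$, let $\pi_j(x,t)$ be the proportion of the interval $(x,x+t)$ on which $\lambda(x,\cdot)=j$, and put
\[
\Phi(t)=\frac1T\int_0^T\sum_{j\in\mathbb Z}\pi_j(x,t)^2\,dx .
\]
The integrand is $T$-periodic in $x$. Indeed, the levels $j\le J$ are invariant under translation by $T$, and the part of $(x,x+t)$ beyond the next multiple of $T$ has a single level, which exceeds $J$. Since $\pi_j(x,t/2)=\pi_{j+1}(2x,t)$, it follows that $\Phi(t/2)=\Phi(t)$. The function $\Phi$ is continuous, because $\sum_j|\pi_j(x,t)-\pi_j(x,t')|\le2|t-t'|/\max\{t,t'\}$. So there is $t_*\in[T/2,T]$ such that $\Phi$ attains its minimum $\Phi_*\le1$ at all the points $t_*2^{-i}$, $i\ge0$.

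Different scales are separated: if $t\ge4$ and $64t\le t'\le T$, then
\begin{equation}\label{separate}
\frac1T\int_0^T\sum_{j=1}^{J+1}(\pi_j(x,t)-\pi_j(x,t'))^2\,dx\ge\frac1{200}.
\end{equation}
To prove this, choose $h$ with $2t\le2^h<4t$, so that $3\le h\le J$. For at least half of the $x\in[0,T)$, the interval $[x,x+t)$ lies in one dyadic interval of length $2^h$. For such $x$ we have $\sum_{j\le h}\pi_j(x,t)=1$ and $\sum_{j\le h-3}\pi_j(x,t)\le2^{h-3}/t<1/2$. Hence $\pi_j(x,t)\ge1/6$ for some $j\in\{h-2,h-1,h\}$, whereas $\pi_j(x,t')\le2^h/t'\le1/16$. The difference exceeds $1/10$, and \eqref{separate} follows.

\emph{Step 2: the design.} We allow groups of coincident points. Only strict comparisons of distances will be used, so a small perturbation makes the points distinct without affecting the argument. The value of a point means its entry in $\nu$.

Let $R$ be the least power of two exceeding $J$. Let $\omega\in\{-1,1\}^{J+1}$ run over the $R$ rows of the matrix formed by $J+1$ columns of a Hadamard matrix of order $R$. Then for all real $c_j$,
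\begin{equation}\label{hadamard}
\sum_\omega\Bigl(\sum_{j=1}^{J+1}\omega_jc_j\Bigr)^2=R\sum_{j=1}^{J+1}c_j^2 .
\end{equation}
Put $q=399$, $\theta=q/(q+1)$ and $k_1=(q+1)T$. We build one block of points for each row $\omega$.

Choose angles $\alpha_0,\dots,\alpha_{T-1}\in(0,\pi/8)$ such that $\alpha_{i'}-\alpha_i$ has sign $\omega_{\lambda(i,i')}$ whenever $i<i'$. To do so, write $i=\sum_{j=1}^Je_j2^{j-1}$ in binary and take an increasing affine function of $\sum_j\omega_je_j2^{j-1}$. Define unit vectors
\[
u_i=(\cos\alpha_i,\sin\alpha_i),\quad v_i=(\sin\alpha_i,-\cos\alpha_i),\quad w=(\omega_{J+1},-1)/\sqrt2 .
\]
Then $\ip{u_i}{u_{i'}}$, $\ip{v_i}{v_{i'}}$ and $\ip{v_i}{w}$ are positive, $\ip{u_i}{v_{i'}}=\sin(\alpha_{i'}-\alpha_i)$, and $\ip{u_i}{w}$ has sign $\omega_{J+1}$. For a small $\varrho\in(0,1/2)$, the block consists of the following points.
\begin{itemize}
\item For $0\le i<T$, \emph{ring} $i$ has one \emph{probe} of value $0$ at each of $\pm\varrho^iu_i$, and $q$ \emph{signal points} of value $\pm1$ at each of $\pm\varrho^iv_i$.
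\item Ring $T$ has $k_1+1$ points of value $\pm\theta$ at each of $\pm\varrho^Tw$.
\item There are $T$ \emph{penalty points} of value $6$ at $(10,0)$.
\end{itemize}
A block has $n_0=4k_1+T+2$ points. Take the largest $J$ for which $Rn_0\le n/2$. Then $RT\asymp n$ and $T\ge cn/\log n$. Translate the $r$th block by $(3^rD,0)$ for a large $D$, and put the remaining $n-Rn_0$ points at $(3^{R+1}D,0)$ with value $0$.

\emph{Step 3: the neighbors.} For unit vectors $e,e'$ and $i<i'$,
\[
\|\varrho^ie-\varrho^{i'}e'\|^2=\varrho^{2i}\bigl(1-2\varrho^{i'-i}\ip{e}{e'}+\varrho^{2(i'-i)}\bigr).
\]
Inner products between directions used in different rings are nonzero. Take $\varrho$ less than half of their smallest absolute value. Then the neighbor list of a point in ring $i<T$ starts with the rest of its own group. It continues through the rings $i+1,\dots,T$ in this order, taking from each ring exactly those points that have positive inner product with it. All these points are at distance less than $\varrho^i$, and all other points are at distance greater than $\varrho^i$. This part of the list has more than $k_1$ entries.

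Thus the probe at $\pm\varrho^iu_i$ receives, from each ring $i'$ with $i<i'<T$, one probe and $q$ points of value $\pm\omega_{\lambda(i,i')}$. From ring $T$ it receives points of value $\pm\theta\omega_{J+1}$. A signal point of value $\pm1$ receives one probe and $q$ points of value $\pm1$ from each such ring $i'$, and points of value $\pm\theta$ from ring $T$.

Put $b_k=(I-W_k)\nu$, and let $k=\lceil(q+1)t\rceil$ with $0<t\le T$. Note that $\lambda(x,z)=\lambda(\lfloor x\rfloor,\lfloor z\rfloor)$ when the integer parts differ, and that $\lambda(x,z)=J+1$ when $x<T\le z<2T$. Incomplete rings change an average by $O(1/t)$. So in ring $i$, for every $x\in[i,i+1)$,
\begin{equation}\label{bias}
b_k=\begin{cases}
\mp\theta\sum_{j=1}^{J+1}\omega_j\pi_j(x,t)+O(1/t)&\text{at the probe }\pm\varrho^iu_i,\\
\pm1/(q+1)+O(1/t)&\text{at the signal points }\pm\varrho^iv_i .
\end{cases}
\end{equation}

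\emph{Step 4: proof of \textup{(i)}.} Square \eqref{bias}, integrate over $x$, and sum over the blocks using \eqref{hadamard}. The entries involved are bounded and $\sum_{j\le0}\pi_j(x,t)\le1/t$. So the probes and signal points contribute
\begin{equation}\label{profile}
RT\Bigl(2\theta^2\Phi(t)+\frac{2q}{(q+1)^2}\Bigr)+O(n/t)
\end{equation}
to $B(k)$. Let $B_*$ be the first term of \eqref{profile} with $\Phi_*$ in place of $\Phi(t)$. Then $B_*\le3RT$. Taking $t=k/(q+1)$ proves the lower bound in (i) for $k\le k_1$.

Next let $k>k_1$. The neighbor list of a penalty point runs through the blocks one at a time, starting with its own. Its first $k$ entries therefore include at most $T(k/n_0+1)\le k/2$ penalty points, and all other values are at most $1$. So $b_k\ge2$ at every penalty point, and $B(k)\ge4RT\ge B_*$.

Let $\mathcal K$ consist of the integers $\lceil(q+1)t\rceil$ for which $t=t_*64^{-i}$, $i\ge0$, and $\sqrt n\le t\le T/(2q+2)$. It has at least $c\log n$ elements, all less than $T$. For $k<T$, every point other than a probe or a signal point has all its neighbors in its own group. So \eqref{profile} is the whole of $B(k)$, and the upper bound in (i) follows.

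\emph{Step 5: proof of \textup{(ii)}.} Let $k,l\in\mathcal K$ be distinct. By \eqref{bias}, \eqref{hadamard} and \eqref{separate}, the sum of the squared entries of $b_k-b_l$ over the $2RT$ probes is at least $2\theta^2RT/200-O(\sqrt n)\ge RT/200$. The root mean square of these entries is thus at least $1/20$.

A given probe is among the $k$ nearest neighbors only of points in the preceding $k/(q+1)+1$ rings of its block. By \eqref{bias}, the absolute values of $b_k$ on one ring sum to at most $4+o(1)$. Hence, for large $n$, $|W_k^Tb_k|\le5/(q+1)=1/80$ at every probe, and likewise for $l$. Since $(I+H_k)\nu=b_k-W_k^Tb_k$, the root mean square of $H_k\nu-H_l\nu$ over the probes is at least $1/20-2/80=1/40$. As $RT\asymp n$, this proves (ii).
\end{proof}

In the proof of Theorem \ref{local} we write $b_k=(I-W_k)\mu$ and $a_k=(I+H_k)\mu=b_k-W_k^Tb_k$.

\begin{proof}[Proof of Theorem \ref{local}\textup{(a)}]
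We may assume $s\ge\rho_n$. For $u\ge s$ let $S_u=\{k:\MSE(k)\le u\}$. On this set $\|b_k\|^2\le nu$ and $1/k\le u/\sigma_0^2$.

Let $F$ be the envelope of $\{b_k:k\in S_u\}$. Its entries are at most $2M$. By Lemma \ref{matrices}(d), for $0<x\le2M$ this family contains an $(x/2)$-net in the supremum norm with at most $CL/x$ members. Each member has at most $4nu/x^2$ entries exceeding $x/2$ in absolute value. Therefore
\[
|\{i:F_i>x\}|\le CnuL/x^3 .
\]
Integrate this against $3x^2\,dx$, using the trivial bound $n$ for $x<1/n$. Since $nu\ge1$, we get $\|F\|_3^3\le CnuL^2$. H\"older's inequality then gives $\|F\|_p\le Cn^{1/p}(uL^2)^{1/3}$.

If $k\le l\le2k$, then $W_k\le2W_l$ entrywise. So the envelope of $\{a_k:k\in S_u\}$ is at most $F+2\max_lW_l^TF$, where $l$ ranges over the at most $CL$ numbers $\min\{2^h,n-1\}$. Each $W_l^T$ has bounded row and column sums, and hence bounded norm on $\ell^p$. This envelope therefore has $\ell^p$ norm at most $CL^{1/p}\|F\|_p$. Also $\|a_k\|^2\le Cnu$ on $S_u$. Lemma \ref{maximal}(b) now gives
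\[
\frac1n\ee\max_{k\in S_u}|\ip{\epsilon}{a_k}|\le C\sqrt{uL/n}+Cu^{1/3}\rho_n^{2/3}\le C\sqrt{u\rho_n},
\]
where we used $L/n\le\rho_n\le u$.

Next consider the two terms in \eqref{split}. By \eqref{moments}, Lemma \ref{matrices}(c), and Lemma \ref{maximal}(a) with index $Cn/k$, we have $n^{-1}\ee\max_{k\in S_u}|O_k|\le C\sqrt{u/n}$. Lemma \ref{matrices}(b) and Lemma \ref{maximal}(b) with $r=p/2$ give $\ee\max_kk|D_k|\le CL^{1-2/p}n^{2/p}$. Define
\[
\Theta=\max_k\frac{|f(k)-\|\epsilon\|^2/n-\MSE(k)|}{\max\{\MSE(k),s\}} .
\]
In \eqref{expand}, treat $D_k$ using $\MSE(k)\ge\sigma_0^2/k$, and treat the other terms by summing over the sets $S_{2^js}$, $j\ge0$. This yields
\[
\ee\,\Theta\le C\sum_{j\ge0}\frac{\sqrt{2^js\rho_n}}{2^{j-1}s}+C(L/n)^{1-2/p}\le C\sqrt{\rho_n/s}+C(L/n)^{1-2/p}.
\]
Since $f(\tilde k)\le f(k^*)$, we have $\Delta(\tilde k)\le\Theta\,(2s+\Delta(\tilde k))$. So $\Theta\le\delta/3$ implies $\Delta(\tilde k)\le\delta s$, and Markov's inequality completes the proof.
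\end{proof}

\begin{proof}[Proof of Theorem \ref{local}\textup{(b)}]
We construct a design in which a single large error misleads LOOCV. Put $A=n^{1/p}$, $N=\lceil n^{(p-1)/(2p)}\rceil$ and $g=\lfloor n/(20N)\rfloor$. Then $g/N\le A/20$. Since $2<p<3$, we also have $A=o(\sqrt n)$ and $A/N\gg L^2$.

Let $\eta>0$ be small. For $t=1,\dots,N$, place $g$ \emph{central points of type $t$} at $(0,\eta t)$, with $\mu=0$. To an affine function $\ell(t)=\alpha+\beta t$ and a sign $\pm$, associate the location
\[
\bigl(\pm\sqrt{1+\eta^2\alpha-\eta^2\beta^2/4},\ -\eta\beta/2\bigr)
\]
and the value $\mu=\pm1$. Its squared distance from type $t$ is $1+\eta^2(t^2+\ell(t))$, so type $t$ ranks such locations by $\ell(t)$. For each $r=1,\dots,N$, place four groups of $g$ points:
\begin{itemize}
\item two positive groups, with $\ell(t)=4Nr-N$ and $\ell(t)=4Nr$;
\item two negative groups, with $\ell(t)=4Nr+\frac12\pm(t-r)$.
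\end{itemize}
At least $3n/4$ points remain. Divide them as evenly as possible between a positive group with $\ell=4N(N+1)$ and a negative group with $\ell=4N(N+2)$.

For small $\eta$, the design consists of three tight clusters, on which $\mu$ equals $-1$, $0$ and $1$. No central point is equidistant from points of different values. So we can perturb the points to make them distinct without changing the sequence of values in the neighbor list of any central point. In particular, $b_k$ is constant on each type, for every $k$.

For $k\le n/4$, the vector $b_k$ vanishes on the two outer clusters. It vanishes everywhere for $k=Ng-1$, so $\MSE(k^*)\le C/n$ for errors of bounded variance. Let $k_r=Ng-1+(4r-2)g\in[Ng,5Ng]$. The first $k_r$ neighbors of a central point are the other central points, all the groups with index less than $r$, and two groups with index $r$. These two groups are both positive for type $r$, and have opposite signs for every other type. Hence $b_{k_r}=-2g/k_r\le-2/(5N)$ on type $r$, and $b_{k_r}=0$ elsewhere. It follows that $\|b_{k_r}\|^2\le4g/N^2\le A/(5N)$.

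Let $\epsilon=\xi+A\chi$, where the $\xi_j$ are uniform signs, the $\chi_j$ equal $\pm1$ with probability $1/(2n)$ each and $0$ otherwise, and all these variables are independent. The errors satisfy the assumptions. With probability at least $c$, the vector $\chi$ is the coordinate vector of some central point $i$. Condition on such a $\chi$, and let $r$ be the type of $i$. With $U_k=\|b_k\|^2+n/k$, we have
\[
nf(k)-\|\epsilon\|^2=U_k+2A(b_k)_i+E_k,
\]
where
\[
E_k=2\ip{\xi}{a_k}+Q_k(\xi)+2A(H_k\xi)_i-2A(W_k^Tb_k)_i+A^2(H_k)_{ii}.
\]
By Lemma \ref{matrices}, the Hoeffding and Hanson--Wright inequalities, and a union bound, with probability at least $1/2$ the first three terms of $E_k$ are bounded in absolute value by $CL\sqrt{U_k}$ for all $k$. The last two are bounded by $CAn^{-1/2}U_k$. On this event, for large $n$, $|E_k|\le U_k/2+CL^2$ for all $k$. The inequality $f(\tilde k)\le f(k_r)$ then gives
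\[
2A(b_{\tilde k})_i\le\tfrac32U_{k_r}-\frac{4A}{5N}+CL^2\le-\frac A{2N}+CL^2 .
\]
So $|b_{\tilde k}|\ge1/(5N)$ at $i$, and hence at all $g$ points of type $r$. Therefore $\MSE(\tilde k)\ge g/(25N^2n)\ge cN^{-3}$. As $N^{-3}\asymp n^{-3(p-1)/(2p)}\gg1/n$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{matrices}]
We recall Stone's argument \cite{stone}. Cover $\rr^d\setminus\{\bx_j\}$ by $\gamma=\gamma_d$ cones with apex $\bx_j$, in each of which any two rays make an angle less than $\pi/3$. Given $k+1$ design points in one cone, the one farthest from $\bx_j$ is strictly closer to the other $k$ than to $\bx_j$. So $j$ belongs to at most $\gamma k$ of the sets $N_k(i)$.

Thus $W_k$ has entries in $\{0,1/k\}$, row sums $1$, and column sums at most $\gamma$. The squared operator norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum, so $\|W_k\|^2\le\gamma$. The bound on $\|H_k\|$, part (b), and the first bound in (c) follow directly.

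For $k<l$, each row of $W_k-W_l$ has $\ell^1$ norm $2(l-k)/l\le2\log(l/k)$ and squared Euclidean norm $1/k-1/l$. Each column has $\ell^1$ norm at most $2\gamma$. This gives (d), and also
\[
\|W_k-W_l\|^2\le4\gamma\log(l/k),\qquad\|W_k-W_l\|_F^2=n(1/k-1/l).
\]
The remaining bounds follow from the identity
\[
W_k^TW_k-W_l^TW_l=W_k^T(W_k-W_l)+(W_k-W_l)^TW_l .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{maximal}]
(a) In the metric $|t-u|^{1/2}$, the $\eta$-packing number of the index set is at most $1+\ell/\eta^2$. Chaining in $L^p$ \cite[Corollary 2.2.5]{vw} gives
\[
\Bigl\|\max_{t,u}|X_t-X_u|\Bigr\|_{L^p}\le C\int_0^{\sqrt\ell}(1+\ell/\eta^2)^{1/p}\,d\eta\le C\sqrt\ell ,
\]
since $p>2$. For the second claim we may assume $s>0$. Split the interval into at most $1+\ell/s^2$ pieces of length at most $s^2$. On each piece $\ee\max|X_t|^p\le Cs^p$, and we sum over the pieces.

(b) Let $b=\|F\|_r(\log N)^{-1/r}$, which we may assume to be positive. Split $X_i$ according to whether $F_i|X_i|\le b$, and center both parts. The large parts contribute at most
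\[
2\sum_i\ee\bigl[F_i|X_i|1_{\{F_i|X_i|>b\}}\bigr]\le2b^{1-r}\|F\|_r^r=2b\log N
\]
to the expected maximum. By Bernstein's inequality, the small parts contribute at most $C(b\log N+\sqrt{\Sigma\log N})$, where $\Sigma$ bounds the variances of the truncated sums. We may take $\Sigma=\max_v\|v\|^2$ if $r>2$, and $\Sigma=b^{2-r}\|F\|_r^r=b^2\log N$ if $r\le2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{andrews} Andrews, D. W. K. (1991). Asymptotic optimality of generalized $C_L$, cross-validation, and generalized cross-validation in regression with heteroskedastic errors. \emph{J. Econometrics} \textbf{47}, 359--377.
\bibitem{ab} Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884.
\bibitem{ac} Averyanov, Y. and Celisse, A. (2020). Minimum discrepancy principle strategy for choosing $k$ in $k$-NN regression. arXiv:2008.08718.
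\bibitem{azadkia} Azadkia, M. (2019). Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495.
\bibitem{by} Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.
\bibitem{gkkw} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem{jkrw} Jones, R. L., Kaufman, R., Rosenblatt, J. M. and Wierdl, M. (1998). Oscillation in ergodic theory. \emph{Ergodic Theory Dynam. Systems} \textbf{18}, 889--935.
\bibitem{kanagawa} Kanagawa, M. (2024). Fast computation of leave-one-out cross-validation for $k$-NN regression. arXiv:2405.04919.
\bibitem{kneip} Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.} \textbf{22}, 835--866.
\bibitem{li84} Li, K.-C. (1984). Consistency for cross-validated nearest neighbor estimates in nonparametric regression. \emph{Ann. Statist.} \textbf{12}, 230--240.
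\bibitem{li87} Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.} \textbf{15}, 958--975.
\bibitem{rv} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} \textbf{18}, no. 82.
\bibitem{stone} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} \textbf{5}, 595--620.
\bibitem{talagrand} Talagrand, M. (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\bibitem{vw} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem{vbe} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} \textbf{36}, 299--303.
\end{thebibliography}
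\end{document}
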